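# The Mutation-or-Selection Strategy Can Fail at Any Finite Set of Population Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— At low temperature, the mutation-or-selection evolutionary strategy (MOSES) concentrates on the global minimum when the population size exceeds a geometrical index $n_*$. This paper determines what can happen below that bound. For $n_*=k\ge 6$, the sizes at which concentration fails form either the whole interval $\{2,\dots,k\}$ or a subset of $\{2,\dots,k-1\}$, and every such set occurs. In general, therefore, no threshold separates failure from success. On a cycle with $16k^2$ vertices and two local minima, the minimum selected by the strategy can be prescribed separately for each size up to $k$. For the alternating pattern, this number of vertices is optimal over all graphs up to a factor $O(\log k)$. Arbitrary patterns also occur at fixed temperature, for any finite list of sizes $n$ and mutation probabilities $p$ with distinct values of $(1-p)^n$.**

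***Index Terms*— Critical population size, evolutionary strategy, large deviations, lower bounds, Markov chains.**

## I. Introduction

CONVERGENCE theorems for evolutionary algorithms with rare mutations usually require a sufficiently large population. The size from which convergence always holds is called critical. The name suggests that smaller populations fail, and that an algorithm which succeeds will still succeed with one more individual. There is a natural reason to expect this. The best solution is lost only when all its copies disappear together, so each new individual makes that loss rarer.

This paper examines the question for the mutation-or-selection evolutionary strategy (MOSES) of François [4]. It was proved in [4] that the invariant distribution concentrates on the global minimum when the population size exceeds $n_*$, the largest distance from that minimum in the mutation graph. To see how far this result can be improved, we describe all the sets of sizes at which concentration can fail. They turn out to be almost unrestricted. A new individual protects the wrong minima as well as the right one, and the gain in protection depends on the shape of each well. For instance, for every $k$ there is a problem on which MOSES selects a wrong minimum exactly when the population size is a prime number not exceeding $k$.

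Section II reviews earlier work and recalls the algorithm. Section III sets up the Markov chain. Section IV states the classification (Theorem 4.1), the construction on a cycle (Theorem 4.2), and a lower bound on the size of such examples (Theorem 4.3). Section V treats fixed temperatures. The proofs are given in the Appendix.

## II. State of the Art and Presentation of the Algorithm

### A. Population Size in Evolutionary Algorithms

Cerf [1], [2] applied the theory of Freidlin and Wentzell [6] to genetic algorithms. He proved that they concentrate on the optima above a critical size, and that the relevant costs become affine in the population size when it is large. François [4] obtained the explicit condition $n>n_*$ for MOSES. He later described the critical height and bounded the convergence exponent of exploration/selection algorithms for large enough populations [5]. These results give sufficient sizes. They do not describe the set of smaller sizes that fail.

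Runtime analysis has shown that population size can act in either direction. Storch [10] constructed functions on which the removal of one individual destroys efficiency. Witt [12], Chen *et al.* [3], and Lengler and Zou [9] gave examples on which larger populations are harmful. For mutation rates, Kelley [8] showed that the optimal rates of the $(1+1)$ algorithm come arbitrarily close to every constant. These works concern the running times of other algorithms, and they exhibit a favorable or unfavorable range of a parameter. To our knowledge, neither a classification of the failing sizes nor a bound on their alternations has been published for a strategy of the type studied in [1], [4], and [5].

### B. Presentation of the Algorithm

MOSES has two parameters: the number $n\ge2$ of labeled individuals, and the mutation probability $p=e^{-1/T}\in(0,1)$, where $T$ is the temperature. We call the best vertex occupied by the population its *leader*. One generation proceeds as follows.

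1) Determine the leader $x_*$ and draw $N$ from $bin(n,p)$.
2) Move each of the individuals $1,\dots,N$, independently, to a uniformly chosen neighbor of its position other than $x_*$.
3) Place the remaining individuals at $x_*$.

A generation with $N=n$ is called *full*. Only a full generation can make the leader worse.

## III. Mathematical Description

### A. Formal Description and Hypotheses

A *problem* consists of a connected undirected graph on a finite set $E$, with $M=|E|\ge2$, and a one-to-one function $f:E\to\mathbb R$. As in [4], step 2) must always be possible. This holds in all our examples, because their degrees are at least two. The graph distance is $d$, and the minimal point of $f$ is $a^*$. "Better" means having a smaller value of $f$. The uniform population $(v,\dots,v)$ is written $(v)$.

Only the order of the values matters. Whenever a construction leaves ties, they are broken by a perturbation that preserves all strict inequalities.

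The state $(a^*)$ can be reached from every population (see Lemma 6.1). Hence the chain has a unique invariant distribution $\mu_{n,p}$. The size $n$ is *good* if
$$\lim_{p\to0}\mu_{n,p}((a^*))=1,$$
and *bad* otherwise. Except in Section V and the proof of its theorem, the symbols $O$ and $\asymp$ in probability estimates refer to $p\to0$, with the problem and $n$ fixed.

### B. Basic Markov Chain Properties

A *round* is a run of generations that ends with the first one in which $N=0$. It leaves the population uniform. Let $Q(u,v)$ be the probability that a round started at $(u)$ ends at $(v)$. The matrix $Q$ is irreducible, since a full generation can move a uniform population to any neighbor. Let $\nu$ be its invariant distribution.

The variable $N$ is independent of the current population, and $N=0$ replaces that population by copies of its leader. Observing the stationary chain at the generations with $N=0$ therefore shows that $\nu$ is the law of the leader under $\mu_{n,p}$. In particular,
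$$(1-p)^n\,\nu(v)\le\mu_{n,p}((v))\le\nu(v). \tag{1}$$

The *cost* of a round is the sum of its values of $N$. Let $V(u,v)$ be the least cost of a possible round from $(u)$ to $(v)$, or $\infty$ if there is none. If a round costs at least $j$, then the first $j$ generations contain at least $j$ mutations. This has probability $O(p^j)$. Thus
$$Q(u,v)\asymp p^{V(u,v)}. \tag{2}$$

For a nonempty set $Z\subset E$, let $Q_Z$ be the chain $Q$ observed only in $Z$. Two standard facts will be used. The restriction of $\nu$ to $Z$ is invariant for $Q_Z$, and
$$\nu(v)=\sum_{c\in Z}\nu(c)\,\mathbb E_c[\text{number of rounds begun at }v\text{ before the return to }Z]. \tag{3}$$

## IV. The Set of Bad Population Sizes

### A. Geometrical Indexes

For $v\ne a^*$, let $\rho(v)$ be the distance from $v$ to the nearest better vertex, and put $\rho(a^*)=\infty$. The local minima are the vertices with $\rho(v)\ge2$. We use the two indexes of [4] and a third one:
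$$n_*=\max_v d(v,a^*),\qquad d_*=\max_{v\ne a^*}\rho(v),\qquad \Lambda=\sum_{v\ne a^*}\rho(v).$$
Clearly $d_*\le n_*$.

### B. Main Results

*Theorem 4.1:* Let $k\ge6$ and $S\subset\{2,3,\dots\}$. The following are equivalent.

i) $S$ is the set of bad sizes of a problem with $d_*\le k$.

ii) $S$ is the set of bad sizes of a problem with $n_*=d_*=k$.

iii) Either $S\subset\{2,\dots,k-1\}$ or $S=\{2,\dots,k\}$.

*Note:* The sufficiency of $n>d_*$ follows quickly from the cost estimates of [4], and no novelty is claimed for it. The theorem says that there is exactly one further constraint: failure at $n=d_*$ forces failure at every smaller size.

At a bad size, the optimum may still retain part of the mass. The next result gives complete failure, and does so on a cycle with two wells.

*Theorem 4.2:* Let $k\ge2$ and $H\ge1$ be integers, and let $h:\{2,\dots,k\}\to\{-H,\dots,H\}$ be arbitrary. On the cycle with $16Hk^2$ vertices, there is a function with exactly two local minima $a^*$ and $b$ such that:

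i) $\mu_{n,p}((a^*))+\mu_{n,p}((b))\to1$ for every $n\ge2$;

ii) $\mu_{n,p}((b))/\mu_{n,p}((a^*))\asymp p^{h(n)}$ for $2\le n\le k$;

iii) every $n>k$ is good.

*Note:* In the language of [4], the difference between the virtual energies of $(b)$ and $(a^*)$ is the prescribed function $h$. Take $h=-1$ on a set $S\subset\{2,\dots,k\}$ and $h=1$ elsewhere. The invariant distribution then concentrates on $(b)$ for $n\in S$, and on $(a^*)$ for all other $n$.

Slow cooling does not help. Trouvé's theorem ([11], restated as [4, Theorem 4.4]) provides a constant $H_1$ such that every decreasing schedule $p_t\to0$ with $\sum_t p_t^{H_1}=\infty$ leads the chain to the minimizers of the virtual energy. Applied to the recurrent class, it shows that for $n\in S$ these schedules lead every uniform initial population to $(b)$ in probability.

Call $n$ a *reversal* if exactly one of the sizes $n$ and $n+1$ is good. Bad sizes can be of order $M$, but reversals are much less numerous.

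*Theorem 4.3:* On any graph, a problem with $M$ vertices and $\lambda$ local minima has at most
$$5\sqrt\Lambda\le5\sqrt{M(3+2\ln\lambda)}$$
reversals.

*Note:* Theorem 4.2 gives $k-1=\sqrt M/4-1$ reversals with $\lambda=2$. The largest possible number of reversals therefore has order $\sqrt M$ when the number of local minima is bounded by a constant at least two. In general it is $M^{1/2+o(1)}$. A problem whose bad sizes are the even integers up to $k$ needs $\Omega(k^2/\log k)$ vertices, and $16k^2$ are enough.

### C. Large Deviations Arguments

A *move* is a transition $u\to v$ of $Q$ with $v\ne u$. It is a *descent* if $v$ is a nearest better vertex of $u$. It is a *climb* if $v$ is a worse neighbor of $u$. Lemma 6.1 shows that the cheapest move from $u$ costs
$$e(u)=\min\{n,\rho(u)\}.$$
The *excess* of a move is $V(u,v)-e(u)$, and a move of excess zero is *free*.

The examples exploit a competition between two ways of leaving a well. The whole population can climb, at a cost that grows with $n$. A single individual can instead walk to a better vertex, at a cost independent of $n$. After $j$ climbs, more vertices are better than the leader, so the remaining walk is shorter. In the wells used for Theorem 4.2, the exit cost takes the form
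$$\min_j\{z_j+j(n-2)\},$$
where the $z_j$ are determined by $f$. This is a concave function of $n$, and it can be prescribed by choosing the $z_j$. The strategy compares two such costs, and any function on a finite interval is a difference of two concave ones.

Theorem 4.3 rests on a converse. On every problem, the relevant costs are concave in $n$ beyond about $2\sqrt\Lambda$.

## V. A Nonasymptotic Result

The need for results away from the limit $p\to0$ is stressed in [4]. The irregular dependence on the parameters persists there. Let $B^*$ consist of $a^*$ and its neighbors.

*Theorem 5.1:* Let $(n_1,p_1),\dots,(n_r,p_r)$ be parameter pairs, with $n_i\ge2$ and $0<p_i<1$, such that the numbers $(1-p_i)^{n_i}$ are distinct. There is $\kappa_0>0$ with the following property. For every $J\subset\{1,\dots,r\}$ and every $\varepsilon>0$, there is a problem on which the stationary law $\nu_i$ of the leader under $(n_i,p_i)$ satisfies
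$$\nu_i(B^*)\ge1-\varepsilon\ \text{ and }\ \nu_i(a^*)\ge\kappa_0\quad(i\in J),\qquad\quad \nu_i(B^*)\le\varepsilon\quad(i\notin J).$$

*Note:* The hypothesis covers finitely many sizes at any one temperature, including the value $T=1$ used in [4]. It also covers finitely many temperatures at any one size. One cannot require $\nu_i(a^*)\ge1-\varepsilon$, since a full generation started at $(a^*)$ always loses $a^*$.

## VI. Conclusion

The condition $n>n_*$ of [4] can be relaxed to $n>d_*$. When $n_*=d_*\ge6$, success or failure at one size below $d_*$ says nothing about any other size below $d_*$. In particular, enlarging a population that concentrates on the optimum can make it concentrate on a wrong minimum.

The examples are built for this purpose, and nothing is claimed about typical problems. It remains open whether the logarithm in Theorem 4.3 is needed, and whether Theorem 5.1 extends to pairs with equal values of $(1-p)^n$.

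## Appendix

The first lemma collects estimates that are essentially those of [4, Appendix].

*Lemma 6.1:* For $u\ne v$, we have $V(u,v)\ge d(u,v)$. If $v$ is worse than $u$, then $V(u,v)\ge n-1+d(u,v)$. A descent costs $\rho(u)$ and a climb costs $n$. Consequently, the free moves from $u$ are the descents if $\rho(u)<n$, the climbs if $\rho(u)>n$, and both if $\rho(u)=n$.

*Proof:* After $t$ generations with $N\ge1$, every individual is within distance $t$ of $u$. If $g$ of these generations are full, they cost at least $t+(n-1)g$. Ending at a worse vertex requires $g\ge1$. This proves both lower bounds.

For a descent, let individual 1 follow a shortest path with $N=1$. The leader stays at $u$ until the path is completed, so no step is forbidden. For a climb, move all individuals to $v$ at once. □

*Lemma 6.2:* Suppose that a sequence of free moves leads from every vertex outside $Z$ to $Z$. Then, from any vertex:

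i) the mean number of moves needed to reach $Z$ is $O(1)$, and the mean number of rounds is $O(p^{-\max_{v\notin Z}e(v)})$;

ii) for each fixed $j$, these moves have total excess at least $j$ with probability $O(p^j)$.

Moreover, for distinct $c,c'\in Z$,
$$Q_Z(c,c')\asymp p^{e(c)+x}, \tag{4}$$
where $x\le\infty$ is the least total excess of a sequence of moves from $c$ to $c'$ with no intermediate vertex in $Z$.

*Proof:* By (2), the mean holding time at $u$ is of order $p^{-e(u)}$. A given move of excess $i$ is the next move with probability of order $p^i$. Thus $Z$ is reached within $M$ moves with probability bounded away from zero, which gives i).

By i), a move of excess at least $i$ occurs before $Z$ is reached with probability $O(p^i)$. The Markov property at the first move that is not free gives ii), by induction on $j$.

The upper bound in (4) follows from ii) after conditioning on the first round. The lower bound comes from one optimal sequence. □

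### A. Proof of Theorem 4.1

That ii) implies i) is immediate.

*Proof that i) implies iii):* Let $\tau(v)$ be the mean number of rounds needed to reach $a^*$ from $v$. By (1) and (3), the size $n$ is good if and only if
$$\sum_{v\ne a^*}Q(a^*,v)\,\tau(v)\to0. \tag{5}$$
For $n\ge d_*$, all descents are free, so $\tau=O(p^{-d_*})$. Since $Q(a^*,v)=O(p^n)$, every $n>d_*$ is good. It remains to consider the case $k\in S$, in which $d_*=k$.

Let $Y$ be the set of vertices other than $a^*$ that can be reached from a neighbor of $a^*$ by zero or more descents. We claim that $Y$ contains a vertex with $\rho=k$.

Suppose not, and take $n=k$. All free moves from $Y$ are descents, so they end in $Y\cup\{a^*\}$. Apply Lemma 6.2 with $Z=E\setminus Y$. The chain leaves $Y$ in mean time $O(p^{1-k})$, and it leaves to a vertex other than $a^*$ with probability $O(p)$. Hence $\tau=O(p^{1-k})$ on $Y$, and in particular at the neighbors of $a^*$. If $d(a^*,v)\ge2$, then $Q(a^*,v)=O(p^{k+1})$. The sum in (5) is therefore $O(p)$, contrary to $k\in S$.

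Now let $2\le n\le k$. Follow descents from a neighbor of $a^*$ toward a vertex with $\rho=k$, and stop at the first vertex $v$ with $\rho(v)\ge n$. The descents used are free, and the mean holding time at $v$ is of order $p^{-n}$. The initial climb from $a^*$ has probability of order $p^n$. So (5) fails, and $S=\{2,\dots,k\}$.

*Proof that iii) implies ii):* For $S=\{2,\dots,k\}$, take a cycle of length $2k$, and let $b$ be opposite to $a^*$. Put $f(a^*)=-1$ and $f(v)=d(v,b)$ otherwise. Then $n_*=d_*=\rho(b)=k$ and $b\in Y$, so the preceding paragraph applies.

Now let $S\subset\{2,\dots,k-1\}$.

*Step 1: Construction.* An *arc* is a path $y_0,\dots,y_k$ with new inner vertices whose values satisfy
$$f(y_1)>f(y_0),\qquad f(y_2)>f(y_1)>f(y_3)>f(y_4)>\dots>f(y_k).$$
Put $f(a^*)=0$. For each $s\in S$ with $s\ge3$, create a vertex $w_s$ of value 2, a vertex $b_s$ of value 1, and three arcs:

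- $A_s$, from $a^*$ to $w_s$;
- $B_s$, from $w_s$ to $b_s$, with $f(y_{s-1})>2>f(y_s)$;
- $C_s$, from $b_s$ to $a^*$, with $f(y_s)>1>f(y_{s+1})$.

If $2\in S$, do the same without $w_2$ and $B_2$, and let $A_2$ end at $b_2$.

A *slide* from $v$ is a path of length $k$ from $v$ to $a^*$ with new inner vertices. Their values exceed 2 and all values on the arcs, and they decrease toward $a^*$. Attach a slide to each vertex of each $B_s$ other than $b_s$. Finally, add one vertex $o$ of value 1 with two slides.

The local minima other than $a^*$ are the $w_s$, the $b_s$, and $o$. They satisfy
$$\rho(w_s)=s,\qquad\rho(b_s)=s+1,\qquad\rho(o)=k.$$
Every vertex is within distance $k$ of $a^*$, so $n_*=d_*=k$. The construction also has the following property.

(P) If $c$ is $a^*$ or one of the $b_s$, then $c$ is the only better neighbor of each of its neighbors.

*Step 2: Reduction to the deep wells.* Sizes above $k$ are good, so fix $2\le n\le k$. Let
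$$Z=\{a^*\}\cup\{b_s:s\in S,\ s\ge n\}.$$
A vertex outside $Z$ has a free descent, unless it is $o$ or some $w_s$ and has $\rho>n$. In that case it has a free climb onto its slide, from which descents lead to $a^*$. Thus Lemma 6.2 applies, and $Z$ is reached in mean time $O(p^{-n})$.

Let $c\in Z$. Since $\rho(c)>n$, a round from $c$ ends at a neighbor with probability $O(p^n)$, and farther away with probability $O(p^{n+1})$. At a neighbor, the chain waits for a mean time $O(p^{-1})$. By (P), it then returns to $c$ with probability $1-O(p)$. The mean time spent outside $Z$ before the return to $Z$ is therefore
$$O(p^n\cdot p^{-1})+O(p^{n+1}\cdot p^{-n})=O(p).$$
With (3), we obtain
$$\nu(Z)\to1,\qquad Q_Z(c,c')=O(p^{n+1})\quad(c\ne c'). \tag{6}$$

On any arc, individual 1 can realize the move $y_1\to y_3$ at cost 2, so this move has excess 1. From $b_s\in Z$, climb to $y_1$ on $C_s$, move to $y_3$, and descend. This gives
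$$Q_Z(b_s,a^*)\asymp p^{n+1}. \tag{7}$$

*Step 3: Every $n\in S$ is bad.* Cross $A_n$ in the same way, with total excess 1. If $n=2$, this reaches $b_n$. Otherwise it reaches $w_n$. The descent from $w_n$ to $y_n$ on $B_n$ is free because $\rho(w_n)=n$, and further free descents lead to $b_n$.

Hence $Q_Z(a^*,b_n)\asymp p^{n+1}$. By (6) and the balance equation at $b_n$, the ratio $\nu(b_n)/\nu(a^*)$ is bounded away from zero.

*Step 4: Every $n\notin S$ is good.* Each $b_s\in Z$ now has $s>n$. Let $\Omega$ contain, for every such $s$:

- the vertices $y_2,\dots,y_k$ of $B_s$;
- the vertices $y_1,y_2$ of $C_s$;
- the first inner vertex of each slide attached to an inner vertex of $B_s$.

All these vertices are at distance at least $k-2\ge4$ from $a^*$.

No free move enters $\Omega$ from outside. Indeed, an outside vertex adjacent to $\Omega$ is $y_1$ on $B_s$, $y_3$ on $C_s$, or the second inner vertex of a slide. It is not a local minimum, and its neighbors in $\Omega$ are worse than it. A free move between nonadjacent vertices is a descent from a local minimum, and it cannot cross $a^*$ into another component of $E\setminus\{a^*\}$. In the components that meet $\Omega$, the only local minima outside $\Omega$ are the $w_s$ with $s>n$, whose descents are not free.

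By (P), free moves from $a^*$ only go back and forth between $a^*$ and its neighbors. By Lemma 6.1, a move of excess 1 from one of these vertices ends within distance 3 of $a^*$, hence outside $\Omega$. Reaching $\Omega$ from $a^*$ therefore requires total excess at least 2.

By (4), $Q_Z(a^*,b_s)=O(p^{n+2})$. The balance equation at $a^*$ and (7) give $\nu(Z\setminus\{a^*\})=O(p)$. By (6), $n$ is good. □

### B. Proof of Theorem 4.2

*Step 1: Two concave functions.* Put $h(n)=1$ for $n>k$. Define
$$F_b(2)=5Hk,\qquad F_b(n+1)-F_b(n)=1+4H\max\{k+1-n,0\},\qquad F_{a^*}=F_b+h.$$
Let $F$ be either function, and put $m=F(2)-1$.

The second differences of $h$ are at most $4H$ in absolute value. Hence the increments of $F$ are nonincreasing, and they equal 1 from $n=k+1$ on. They are at most $4Hk-1\le m$. Also,
$$F(k+1)\le2Hk^2+3Hk+k\le R,\qquad\text{where }R=4Hk^2.$$

For $1\le j\le m$, put $z_j=\max_{n\ge2}\{F(n)-j(n-2)\}$. Then
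$$R\ge z_1\ge\dots\ge z_m=m+1,\qquad F(n)=\min_{1\le j\le m}\{z_j+j(n-2)\}. \tag{8}$$
By concavity, the minimum is attained at $j=F(n+1)-F(n)$.

*Step 2: Construction.* Put $f(a^*)=0$ and $f(b)=1$. For $c\in Z=\{a^*,b\}$, write $c'$ for the other element of $Z$. Build a path $0,1,\dots,2R$ from $c$ to $c'$, using the numbers $m$ and $z_j$ of $F_c$.

Set $f(j)=j+1$ for $1\le j\le m$. Let $f$ decrease strictly from position $m$ to position $2R$, in such a way that, for $x>m$ and $1\le j\le m$,
$$f(x)<f(j)\ \text{ if }x\ge z_j,\qquad f(x)>f(j)\ \text{ if }x<z_j. \tag{9}$$
This is possible by (8). The two paths form a cycle with $4R=16Hk^2$ vertices, whose only local minima are $a^*$ and $b$.

We have $e=1$ outside $Z$ and $e\ge2$ on $Z$. Lemma 6.2 and (3) give $\nu(Z)=1-O(p)$, which proves i). By (4), $Q_Z(c,c')\asymp p^{U_c}$, where
$$U_c=\min\Big\{1+\sum_i\big(V(v_i,v_{i+1})-1\big)\Big\}. \tag{10}$$
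The minimum runs over sequences of moves from $c$ to $c'$ with no intermediate vertex in $Z$.

*Step 3: Upper bound on $U_c$.* Climb from $0$ to $j$ by $j$ moves. Let individual 1 walk from $j$ to $z_j$, at cost $z_j-j$, and then descend to $c'$. The expression in (10) is at most $z_j+j(n-2)$. Thus $U_c\le F_c(n)$.

*Step 4: Lower bound on $U_c$.* Extend the coordinates to $-1,\dots,-R$ on the other side of $c$. By (8) and (9) for the other path, these vertices have values in $(1,2)$, increasing away from $c$.

For $x\in[-R,R]$, define the *level* $l(x)$ as the least $j\in\{0,\dots,m\}$ such that $f(x)\le f(j)$. The level is a nondecreasing function of the value. It equals $1$ for $x<0$, and it equals $x$ for $0\le x\le m$. Since it never exceeds $m$,
$$l(y)\le l(x)+|y-x|\qquad(-R\le x\le m,\ -R\le y\le R). \tag{11}$$

Take an optimal sequence in (10), and realize each move by a cheapest round. *Stop* this trajectory when, for the first time, some individual is at $\pm R$ or the leader is to the right of $m$. This happens before $c'$ is reached.

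Consider a round started at $(u)$, at a time not later than the stop. Suppose it has had $t$ generations with $N\ge1$, of which $g$ were full. We claim that
$$l(\text{leader})\le l(u)+g. \tag{12}$$
Argue by induction on time. At the last generation of this round that was not full, individual $n$ was placed on the preceding leader. If there was no such generation, use its initial position $u$. This position lies in $[-R,m]$ and satisfies the bound at that time. Since then, individual $n$ has made one step per full generation. By (11), its level is at most $l(u)+g$. The leader is at least as good, which proves (12).

Put $\psi(x)=|x|+(n-2)\,l(x)$. Every round $u\to v$ completed before the stop satisfies
$$\psi(v)-\psi(u)\le V(u,v)-1. \tag{13}$$
If $g\ge1$, the left side is at most $t+(n-2)g\le t+(n-1)g-1$, and (13) follows. If $g=0$, then $v$ is the best vertex visited in the round. The visited set is an interval, and $f$ is decreasing on $[-R,0]$ and increasing on $[0,m]$. Hence $v$ lies between $u$ and $0$, and $\psi(v)\le\psi(u)$.

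Now let $u,t,g$ refer to the round that contains the stop, counted up to the stop. Summing (13), and dropping the nonnegative terms of later rounds, gives
$$U_c\ge\psi(u)+t+(n-1)g\ge(|u|+t)+(n-2)\big(l(u)+g\big).$$
Put $j=\min\{m,l(u)+g\}$.

Suppose $j\ge1$. At the stop, either an individual is at distance $R\ge z_j$ from $c$, or the leader is at a position $x>m$ of level at most $j$. In the second case, $x\ge z_j$ by (9). In both cases $|u|+t\ge z_j$, so $U_c\ge F_c(n)$ by (8).

Suppose $j=0$. Then this is the first round and the leader is still $c$, so $U_c\ge t\ge R$. If $c=a^*$, the round must contain a later full generation, since it does not end at $a^*$. In that case $U_c\ge R+n\ge F_c(n)$.

We have proved that
$$U_{a^*}=F_{a^*}(n),\qquad\min\{F_b(n),R\}\le U_b\le F_b(n).$$
The balance equation on $Z$ gives $\nu(b)/\nu(a^*)\asymp p^{U_{a^*}-U_b}$. For $n\le k$ we have $F_b(n)\le R$, so the exponent is $h(n)$. For $n>k$ it is at least 1. With (1), this proves ii) and iii). □

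### C. Proof of Theorem 4.3

Let $W_n(v)$ be the least total $V$-cost, at size $n$, of a spanning tree on $E$ directed toward $v$. The tree formula [6, Ch. 6] states that $\nu(v)$ is proportional to the sum, over all such trees, of the products of the entries of $Q$ along their edges. Descents form a tree of cost $\Lambda$ directed toward $a^*$, so $W_n(a^*)\le\Lambda$. Put
$$\Phi(n)=W_n(a^*),\qquad\Psi(n)=\min\Big\{\Lambda+1,\ \min_{v\ne a^*}W_n(v)\Big\}.$$
By (2), the size $n$ is good if and only if $\Psi(n)>\Phi(n)$.

The next lemma is in the spirit of Cerf's result [1] that costs eventually become affine. It applies before they do.

*Lemma 6.3:* Let $q=\lfloor\sqrt\Lambda\rfloor+1$. Both $\Phi$ and $\Psi$ are concave on $\{2q-1,2q,\dots\}$.

*Proof:* Let $n\ge2q$. Take a tree of cost at most $\Lambda$, and realize each edge by a cheapest round. Call a label *essential* if, at some time in one of these rounds, its individual is the only occupant of the leader.

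Suppose this happens to a label $i$ with $q\le i<n$. Then $i$ has just mutated, for otherwise it would share its position with individual $n$. The last generation therefore had $N\ge q$. There are at most $\Lambda/q<q$ such generations in all the rounds together, and each accounts for at most one label. Hence some label $i\in\{q,\dots,n-1\}$ is not essential.

Delete individual $i$ from all the rounds, or insert next to it a copy with the same trajectory. Neither operation changes any leader, and the mutating labels still form an initial segment. Since $i\ge2$, the generations with $N=0$ remain the same. We obtain possible rounds at sizes $n-1$ and $n+1$, with the same endpoints.

The total cost goes down in the first case, and up in the second, by the number of generations with $N\ge i$. Taking an optimal tree gives $\Phi(n-1)+\Phi(n+1)\le2\Phi(n)$. The same argument applies to $\Psi$ when $\Psi(n)\le\Lambda$. When $\Psi(n)=\Lambda+1$, the inequality is immediate. □

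On this range, both functions are concave and take values in $[1,\Lambda+1]$. Their increments are therefore nonnegative, nonincreasing integers with sum at most $\Lambda$. Such a sequence takes at most $\sqrt{2\Lambda}$ distinct positive values, so it changes value at most $\sqrt{2\Lambda}$ times.

Thus $\Psi-\Phi$ consists of at most $2\sqrt{2\Lambda}$ affine pieces followed by a constant one, with consecutive pieces sharing an endpoint. Each nonconstant piece contains at most one reversal. There are at most $2q-3<2\sqrt\Lambda$ reversals with $n<2q-1$. The total is less than $5\sqrt\Lambda$.

It remains to bound $\Lambda$. We use a packing argument familiar from greedy Steiner trees, for which see [7]. List the finite values of $\rho$ as $\rho_1\ge\rho_2\ge\cdots$. The first $i$ vertices in this list are pairwise at distance at least $\rho_i$. The balls of radius $\lfloor(\rho_i-1)/2\rfloor$ around them are disjoint, and each contains at least $\rho_i/2$ vertices. Hence $\rho_i\le2M/i$. Since $\rho_i=1$ for $i\ge\lambda$,
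$$\Lambda\le M+2M(1+\ln\lambda).\qquad\square$$

### D. Proof of Theorem 5.1

*Lemma 6.4:* Fix $n\ge2$ and $p\in(0,1)$, and run MOSES on $\mathbb Z$ with a strictly decreasing function. There is $x_0\ge1$ such that, from $(x_0)$, with probability at least $1/2$, no individual ever visits $0$ and the leader tends to $+\infty$.

*Proof:* The leader is the rightmost occupied site, and it moves by at most one per generation. An individual at that site either stays or makes a symmetric step. Given $N$ and the past, the leader therefore has nonnegative mean displacement. From a uniform population with $N=1$, that mean is $1/2$.

By optional stopping, the displacement over a round has positive mean. Up to translation, the rounds are independent and identically distributed, and their lengths are geometric. By the strong law of large numbers, the starting point of the $j$th round grows linearly in $j$, while its length is $o(j)$. The leftmost site ever visited is thus almost surely finite. It suffices to take $x_0$ large. □

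*Step 1: Construction.* Put $\sigma_i=1-(1-p_i)^{n_i}$, and define $\gamma_i>0$ by $\cosh\gamma_i=1/\sigma_i$. The $\gamma_i$ are distinct. Fix $\Gamma>\max_i\gamma_i$. For a large $\theta$, let
$$\ell_j=\lceil2\theta(\Gamma-\gamma_j)\rceil,\qquad m_j=\big\lceil e^{\theta(\Gamma^2-\gamma_j^2)}\big\rceil.$$
Then, with constants independent of $\theta$,
$$m_je^{-\gamma_i\ell_j}\asymp\exp\big\{\theta\big[(\Gamma-\gamma_i)^2-(\gamma_i-\gamma_j)^2\big]\big\}. \tag{14}$$
Choose an integer $L$ such that $L-\ell_j\ge\theta$ and $m_je^{-\gamma_i(L-\ell_j)}\le1$ for all $i,j$.

Take two *hubs* $a^*$ and $b$. Put $c_j=b$ if $j\in J$, and $c_j=a^*$ otherwise. For each $j$, join the hubs by $m_j$ new paths of length $L$, called *corridors* of type $j$. On each of them, mark as a *stone* the vertex at distance $\ell_j$ from $c_j$ along the corridor.

Give each hub the same number of new disjoint triangles, with all three vertices joined to the hub. A hub together with its triangles is its *flower*. Let $\Delta$ be the common degree of the hubs. We will let $\Delta\to\infty$, for fixed $\theta$, by adding triangles.

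From best to worst, the vertices are $a^*$, $b$, the stones, the triangle vertices, and the other corridor vertices. Along a corridor, the values of these last vertices increase from each hub toward the stone.

Fix $i$, and drop the index from $n_i,p_i,\sigma_i,\gamma_i,\nu_i$. Let $Z=\{a^*,b\}$. The positive constants $C$ and $\kappa$ below depend only on the parameter list, and may change from line to line. Constants in $O_\theta$ may also depend on $\theta$ and $L$.

*Step 2: Upper bound on the transitions between hubs.* Start at $(c)$, where $c\in Z$, and let $c'$ be the other hub. Let $\zeta$ be the first time a round ends in $Z$. Let $\eta$ be the first time that an individual occupies a stone or the flower of $c$ is empty. Before $\eta$, the leader belongs to that flower.

From any population with such a leader, a round ends at $(c)$ within three generations with probability at least $\kappa$. Indeed, take $N=0$ and then, if necessary, one mutation to $c$ followed by $N=0$. The mean remaining time to $\zeta\wedge\eta$ is therefore always at most $C$.

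Call a mutation from $c$ into a corridor an *entry*. In one generation, the mean number of entries into a given corridor is at most $n/(\Delta-1)$. Up to time $\zeta\wedge\eta$, it is at most $C/\Delta$. By the Markov property, the probability of two or more entries in total is $O_\theta(\Delta^{-2})$. Emptying the flower by time $\zeta\wedge\eta$ requires $n\ge2$ entries.

Follow an individual after an entry and up to time $\eta$. Let $x$ be its distance from $c$ along the corridor. It is sent back to the flower unless it mutates, which has probability at most $\sigma$. If it mutates, its step is symmetric, except possibly at $x=1$. Since $\sigma\cosh\gamma=1$, the quantity $\cosh(\gamma(x-1))$, set to zero when the individual leaves the corridor, is a supermartingale. The individual thus reaches a stone at position $\ell$ with probability at most $Ce^{-\gamma\ell}$.

Every route to $c'$ passes through a stone. Therefore
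$$Q_Z(c,c')\le\mathbb P(\eta\le\zeta)\le\frac C\Delta\Big(r+\sum_{j:\,c_j=c}m_je^{-\gamma\ell_j}\Big)+O_\theta(\Delta^{-2}). \tag{15}$$

*Step 3: Lower bound from $c=c_i$.* Fix a corridor of type $i$, and consider the following successive events.

1) The first generation has $N=1$, and individual 1 enters this corridor. The probability is at least $\kappa/\Delta$.

2) Individual 1 walks from position $1$ to position $\ell_i-1$, mutating at each generation and avoiding $c$. Meanwhile no other individual makes an entry, so the leader stays in the flower. A given such walk of length $t$ has probability at least $[(\sigma/2)(1-O_\theta(1/\Delta))]^t$. The sum of $(\sigma/2)^t$ over these walks is $\sinh\gamma/\sinh(\gamma(\ell_i-1))$, by the usual gambler's ruin recursion. For large $\Delta$, the probability is thus at least $\kappa e^{-\gamma\ell_i}$.

3) The next generation is full. Individual 1 moves to the stone, and all the others move to triangle vertices. Each of these steps has probability at least $1/2$ for large $\Delta$, even when one neighbor is forbidden. The stone is now the leader, and a generation with $N=0$ follows. The probability is at least $\kappa$.

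4) In each of the next $x_0$ rounds, the whole population advances one step toward $c'$. After that, some individual reaches $c'$ before any individual returns to the stone, and a generation with $N=0$ follows. By Lemma 6.4, the probability is at least $\kappa$ once $\theta>x_0$.

These scenarios are disjoint for different corridors. Hence, for large $\Delta$,
$$Q_Z(c_i,c_i')\ge\kappa\,m_ie^{-\gamma\ell_i}/\Delta. \tag{16}$$

*Step 4: The invariant distribution.* When (15) is applied to $c=c_i'$, its sum does not contain $j=i$. The balance equation on $Z$ and (14)–(16) give
$$\frac{\nu(c_i)}{\nu(c_i')}\le Ce^{-\kappa\theta}+O_\theta(1/\Delta). \tag{17}$$

Every vertex outside $Z$ has degree at most three and lies within distance $L$ of $Z$. From any population, a round therefore ends in $Z$ within mean time $O_\theta(1)$, uniformly in $\Delta$.

By Step 2, an excursion from a hub contains on average at most $C+O_\theta(1/\Delta)$ rounds. On average, only $O_\theta(1/\Delta)$ of them begin outside the flower of that hub. For large $\Delta$, formula (3) gives
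$$\nu(a^*)+\nu(b)\ge\kappa,\qquad\nu(\text{flower of }c_i')\ge1-C\nu(c_i)-O_\theta(1/\Delta).$$

Choose $\theta$, and then $\Delta$, large enough for all $i$. By (17), the flower of $c_i'$ has mass at least $1-\varepsilon$, and $\nu(c_i')\ge\kappa/2$. If $i\in J$, then $c_i'=a^*$ and this flower is contained in $B^*$. Otherwise $c_i'=b$, and the flower is disjoint from $B^*$. □

## References

[1] R. Cerf, "The dynamics of mutation-selection algorithms with large population sizes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 455–508, 1996.

[2] R. Cerf, "Asymptotic convergence of genetic algorithms," *Adv. Appl. Probab.*, vol. 30, pp. 521–550, 1998.

[3] T. Chen, K. Tang, G. Chen, and X. Yao, "A large population size can be unhelpful in evolutionary algorithms," *Theoret. Comput. Sci.*, vol. 436, pp. 54–70, 2012.

[4] O. François, "An evolutionary strategy for global minimization and its Markov chain analysis," *IEEE Trans. Evol. Comput.*, vol. 2, no. 3, pp. 77–90, 1998.

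[5] O. François, "Global optimization with exploration/selection algorithms and simulated annealing," *Ann. Appl. Probab.*, vol. 12, no. 1, pp. 248–271, 2002.

[6] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. New York: Springer-Verlag, 1984.

[7] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.*, vol. 4, pp. 369–384, 1991.

[8] A. J. Kelley, "All constant mutation rates for the (1+1) evolutionary algorithm," arXiv:2602.18989, 2026.

[9] J. Lengler and X. Zou, "Exponential slowdown for larger populations: The (μ+1)-EA on monotone functions," *Theoret. Comput. Sci.*, vol. 875, pp. 28–51, 2021.

[10] T. Storch, "On the choice of the population size," in *Proc. GECCO 2004*, Lecture Notes in Computer Science, vol. 3102, pp. 748–760.

[11] A. Trouvé, "Cycle decompositions and simulated annealing," *SIAM J. Control Optim.*, vol. 34, no. 3, pp. 966–986, 1996.

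[12] C. Witt, "Population size versus runtime of a simple evolutionary algorithm," *Theoret. Comput. Sci.*, vol. 403, pp. 104–120, 2008.
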